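\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Local Stability of $\mu$-Wasserstein GAN with Singular Discriminators\\ and a Sharp Condition on the Penalty Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simple gradient penalty $\mu$-Wasserstein GAN (SGP $\mu$-WGAN) penalizes the squared gradient of the discriminator under a measure $\mu$. Kim, Park and Hwang proved its local stability when $\mu$ covers the data (or makes the penalty strongly convex) and the optimal parameters of both players form non-degenerate manifolds. In this study, we replace the covering condition by a necessary and sufficient condition for the damping of the generator error: the support of $\mu$ must not lie in the critical set of an oscillation mode of the discriminator. For analytic networks and broad classes of penalty measures, we also remove the non-degeneracy of the discriminator altogether, keeping only that of the generator. Training then converges near every equilibrium discriminator, however singular, at rate $o(t^{-1/2})$, and the exponent $1/2$ is optimal. If the generator is identifiable up to reparametrization and its learning rates are generic, a penalty at almost any single point suffices, even far from the data.
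\end{abstract}

\section{Introduction}
Generative adversarial networks (GANs) learn a distribution through a game between a generator and a discriminator \cite{GAN}. The Wasserstein GAN (WGAN) uses a payoff that is linear in the discriminator \cite{WGAN}, and it is usually trained with a penalty on the discriminator's gradient \cite{WGANGP}. Without a suitable penalty, training can circle around an equilibrium forever.

The local behavior of training was studied as a dynamic system by \cite{NK}. A zero centered gradient penalty was derived from instance noise by \cite{ROTH}, and local convergence with such a penalty on the data or on the samples was proved by \cite{MGN}. This result was extended to all learning rate ratios by \cite{FR} and to relativistic losses by \cite{R3GAN}. Kim, Park and Hwang \cite{KPH} treated the WGAN with a general penalty measure $\mu$, and they argued that the essential point is to penalize the data manifold or the sample manifold.

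These theorems share two restrictions. First, the penalty must act on every discriminator direction that the generator can feel, which is arranged by letting $\mu$ cover the data. Second, the optimal discriminators must form a manifold, away from which the penalty grows quadratically. We call a discriminator \emph{singular} if the second condition fails. Redundant neurons are enough to cause this. For $D=a_1\tanh(w_1x)+a_2\tanh(w_2x)$ and $\mu=U(0,1)$, the zeros of the penalty near $a_1=a_2=0$, $w_1=w_2=1$ form two crossing planes.

For general min-max games, Wang and Chizat \cite{WC} showed that curvature in a few directions is typically enough, and they characterized when an \emph{invertible} Jacobian is stable. However, a penalty with a small support makes the Jacobian non-invertible as soon as the discriminator is large. The spectrum then does not decide stability, as Lemma~\ref{lem:needA4} below shows. In minimization, such degeneracy is handled by the \L{}ojasiewicz inequality \cite{LOJ,AMA,AK}, but inequalities of this type do not by themselves make descent-ascent converge \cite{MOU}.

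In this study, we aim to lift both restrictions. The main observation is that, once the oscillating variables are eliminated, the SGP $\mu$-WGAN is close to the gradient flow of a \emph{non-negative} function. Our contributions are the following.
\begin{itemize}
\item We prove a stability theorem that contains the main theorem of \cite{KPH} and applies to singular discriminators. Its condition on $\supp\mu$ is necessary and sufficient for damping. The absence of bad equilibria, which is assumed in \cite{KPH}, becomes a conclusion. Simultaneous and alternating gradient descent are also covered.
\item We verify the hypotheses at every equilibrium discriminator of an analytic network for three classes of measures. Finitely many generic points can always replace the data manifold, and one point is generically enough for an identifiable generator.
\item We show by examples that the rate is optimal and that neither of the two remaining structural assumptions can be deleted.
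\end{itemize}

\section{Preliminaries}
We first fix the notation and quote three classical results. We then write the optimization problem as a dynamic system and define its analytic version.

\subsection{Notations and Preliminaries Regarding Analytic Functions}
The discriminator is $D(x;\psi)$ with $x\in\X\subset\R^d$ and $\psi\in\R^n$. The generator $G(z;\theta)$, $\theta\in\R^m$, maps $p_{latent}$ to $p_\theta$, and $p_d$ is the data distribution. The penalty measure $\mu_{\psi,\theta}$ is finite. We write $\zeta=(\psi,\theta)$, denote the equilibrium by $\zeta^*=(\psi^*,\theta^*)$, and put $\mu^*=\mu_{\psi^*,\theta^*}$. The null space of a matrix is $N(\cdot)$. The letters $c,C$ are positive constants that may change from line to line.

\begin{fact}[\L{}ojasiewicz inequality \cite{LOJ}]\label{f:loj}
If $\varphi$ is real analytic near $0$ and $\varphi(0)=0$, then $|\varphi|^\gamma\le C\norm{\nabla\varphi}$ near $0$ for some $\gamma\in[1/2,1)$.
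\end{fact}

\begin{fact}[Cartan's division with bounds {\cite[Section II.D]{GR}}]\label{f:cartan}
Let $a_1,\dots,a_k$ be holomorphic on a neighborhood $U$ of $0\in\mathbb{C}^n$. There are a neighborhood $U'\subset U$ of $0$ and a constant $C$ with the following property. Every bounded holomorphic $f$ on $U$ whose germ at $0$ lies in the ideal $(a_1,\dots,a_k)$ can be written on $U'$ as $\sum_ja_je_j$, with $e_j$ holomorphic and $\sup_{U'}|e_j|\le C\sup_U|f|$.
\end{fact}

\begin{fact}[Center manifolds {\cite[Chapter 1]{CARR}}]\label{f:cm}
Consider a smooth system $\dot a=O(\norm{(a,b)}^2)$, $\dot b=Bb+O(\norm{(a,b)}^2)$, where $B$ is Hurwitz, i.e., its eigenvalues have negative real parts. It has a locally invariant graph $b=\chi(a)=O(\norm{a}^2)$. If a polynomial $\chi_0(a)=O(\norm a^2)$ satisfies the invariance equation up to $O(\norm a^q)$, $q>1$, then $\chi-\chi_0=O(\norm a^q)$.
\end{fact}

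\subsection{Problem Setting as a Dynamic System}
Define the payoff and the penalty by
$$F(\psi,\theta)=\E_{p_d}[D(x;\psi)]-\E_{p_\theta}[D(x;\psi)],\qquad H(\psi,\theta)=\int\norm{\nabla_xD(x;\psi)}^2d\mu_{\psi,\theta}.$$
For a weight $\rho>0$, the dynamic system of the SGP $\mu$-WGAN $(D,p_d,p_\theta,\mu)$ is
\begin{equation}\label{eq:sys}
\dot\zeta=v(\zeta),\qquad v=(v_\psi,v_\theta)=\Big(\nabla_\psi F-\frac\rho2\nabla_\psi H,\ -\nabla_\theta F\Big).
\end{equation}
Simultaneous gradient descent is the map $\zeta^+=\zeta+\eta v(\zeta)$. Alternating gradient descent uses $v_\theta(\psi^+,\theta)$ in place of $v_\theta(\psi,\theta)$. Throughout, $F$ and $H$ are of class $C^3$ near $\zeta^*$ and, as in \cite{KPH}, differentiation under the integral sign is assumed to be valid. Both properties are automatic in the following class.

\begin{definition}[Analytic problem]\label{def:an}
The problem is analytic if $\X$ is an open ball and the following hold.
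\begin{enumerate}
\item[a] $D$ is real analytic near $\overline\X\times\{\psi^*\}$, and $D(\cdot;\psi^*)\equiv0$.
\item[b] $p_{latent}$ has compact support, $G$ is analytic and $\X$-valued near $\supp p_{latent}\times\{\theta^*\}$, and $p_{\theta^*}=p_d$.
\item[c] The penalty measure has the form
$$\int\phi\,d\mu_{\psi,\theta}=\int\phi(T(\omega;\theta))\,a(\omega;\psi,\theta)\,d\lambda(\omega).$$
Here $\lambda$ is a finite measure with compact support in a Euclidean space. The $\X$-valued sampler $T$ and the weight $a>0$ are analytic near $\supp\lambda\times\{\zeta^*\}$.
\end{enumerate}
The measure has \emph{fixed support} if $T$ does not depend on $\theta$.
\end{definition}

Networks of any depth with tanh, sigmoid, softplus or GELU units are analytic. For them, $D(\cdot;\psi^*)\equiv0$ follows from Assumption~1 of \cite{KPH} by analytic continuation. Condition (c) allows every parameter-independent measure with compact support in $\X$, the five measures tested in \cite{KPH}, and finite sums of these.

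\section{Toy Examples}
We consider three variants of the Dirac GAN of \cite{MGN}, each with its equilibrium at the origin and an arbitrary $\rho>0$. In the first, a penalty at one point outside the data gives convergence, but at a polynomial rate.

\begin{lemma}\label{lem:rate}
Let $k\ge2$, $D=\psi_1x+\frac12\psi_2^kx^2$, $p_d=\delta_0$, $p_\theta=\delta_\theta$ and $\mu=\delta_1$. The origin is Lyapunov stable, and $\theta(t)\to0$ for all nearby initial points. There are solutions starting arbitrarily close to the origin for which $t^{k/(2k-2)}|\theta(t)|$ tends to a positive limit.
\end{lemma}

In the second example, the linearization is as good as in the first. The generator has a redundant parameter, which turns the direction in which the sample moves.

\begin{lemma}\label{lem:needA4}
Let $D=\psi_1x_1+\psi_2x_2(1-x_1)+\frac58\psi_2^2x_1^2$, $p_d=\delta_{(0,0)}$, $p_\theta=\delta_{(\theta_1,\theta_1\theta_2)}$ and $\mu=\delta_{(1,0)}$. The Jacobian at the origin is the direct sum of a Hurwitz block and a zero block, but the origin is not Lyapunov stable.
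\end{lemma}

The third example shows that no choice of penalty measure can replace an assumption on the generator.

\begin{lemma}\label{lem:needA2}
Let $D=\psi^3x(x-\psi)$, $p_d=\delta_0$ and $p_\theta=\delta_\theta$. For every penalty measure as in Definition~\ref{def:an}, the origin is not Lyapunov stable.
\end{lemma}

\section{Main Convergence Theorem}
We work in the realizable case. Section~\ref{sec:ass} lists the assumptions and compares them with the earlier ones. Section~\ref{sec:main} states the theorem and outlines the proof, which is given in full in Appendix~C.

\subsection{Assumptions}\label{sec:ass}
The first assumption describes the equilibrium. It holds in every analytic problem.

\begin{Assumption}\label{A1}
$p_{\theta^*}=p_d$. For $(\psi,\theta)$ near $\zeta^*$, we have $D(\cdot;\psi^*)=0$ on $\supp p_\theta$ and $\nabla_xD(\cdot;\psi^*)=0$ on $\supp\mu_{\psi,\theta}$.
\end{Assumption}

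As in \cite{KPH}, let $Q=\frac12\nabla^2_\psi H(\zeta^*)$, and let $R$ be the $n\times m$ Jacobian matrix of $\theta\mapsto\E_{p_\theta}[\nabla_\psi D(x;\psi^*)]$ at $\theta^*$. For $u\in\R^n$, put $f_u(x)=u^T\nabla_\psi D(x;\psi^*)$. Differentiating under the integral sign and using Assumption~\ref{A1}, we obtain
\begin{equation}\label{eq:QR}
u^TQu=\int\norm{\nabla f_u}^2d\mu^*,\qquad R^Tu=\E_{p_{latent}}\big[\nabla_\theta^TG(z;\theta^*)\,\nabla f_u(G(z;\theta^*))\big].
\end{equation}

The second assumption is the generator half of the non-degeneracy condition in \cite{MGN}. It does not involve $\mu$. If $R$ has full column rank, it holds with $\M=\{\theta^*\}$.

\begin{Assumption}\label{A2}
There is a $C^1$ submanifold $\M\ni\theta^*$ such that $p_\theta=p_d$ on $\M$ and $T_{\theta^*}\M=N(R)$.
\end{Assumption}

The \emph{ideal equilibria} are the points of
$$\mathcal E=\{(\psi,\theta):\ \theta\in\M,\ H(\psi,\theta)=0,\ \nabla_\theta F(\psi,\theta)=0\}.$$
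They are zeros of $v$, because $F(\cdot,\theta)\equiv0$ for $\theta\in\M$ and $H\ge0$.

The third assumption is our condition on the support. We call $f_u$ an \emph{oscillation mode} if $u$ is an eigenvector of $RR^T$ with a positive eigenvalue. These are the shapes in which the linearized discriminator oscillates when there is no penalty. They do not depend on $\mu$ or $\rho$.

\begin{Assumption}\label{A3}
For every oscillation mode $f_u$, there is a point $x\in\supp\mu^*$ with $\nabla f_u(x)\ne0$.
\end{Assumption}

By \eqref{eq:QR}, this says that no such eigenvector lies in $N(Q)$. It is a form of the Hautus test \cite{HAU}, and for an invertible Jacobian it is the criterion of \cite[Theorem 2.1]{WC}. It holds whenever $\supp p_d\subset\supp\mu^*$, since \eqref{eq:QR} then gives $N(Q)\subset N(R^T)$.

The last assumption concerns the higher order terms. Let
$$K=\big(N(Q)\cap N(R^T)\big)\times N(R).$$

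\begin{Assumption}\label{A4}
At least one of the following holds.
\begin{enumerate}
\item[a] (Regular case) $\mathcal E$ contains a $C^1$ submanifold through $\zeta^*$ of dimension $\dim K$.
\item[b] (Analytic case) $F$ and $H$ are real analytic, and near $\zeta^*$
\begin{align}
\norm{\nabla_\theta H}&\le CH,\label{eq:S1}\\
\norm{\nabla_\theta^2F\,w}&\le C\big(\norm{\nabla_\theta F}+\sqrt H\big)\norm w\qquad\text{for }\theta\in\M,\ w\in T_\theta\M.\label{eq:S2}
\end{align}
\end{enumerate}
\end{Assumption}

Case (b) does not restrict the shape of the zero set of $H$ in $\psi$, or the order to which $H$ vanishes there. Inequality \eqref{eq:S1} is trivial if $\mu$ does not depend on $\theta$, and \eqref{eq:S2} is trivial if $\M$ is a point. Section~\ref{sec:measures} verifies them much more generally. The setting of \cite{KPH} falls under case (a).

\begin{lemma}\label{lem:contain}
Assumptions 1--4 and 6 of \cite{KPH} imply Assumptions \ref{A1}, \ref{A2}, \ref{A3} and \ref{A4}a.
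\end{lemma}

\subsection{Main Convergence Theorem}\label{sec:main}
By Lemma~\ref{lem:rate}, exponential attraction is too much to ask. The following consequence of exponential attraction to $\mathcal E$ survives at singular discriminators.

\begin{definition}
The system is \emph{damped} at $\zeta^*$ if, for every $\epsilon>0$, there are $\tau,\delta>0$ such that every solution with $\norm{\zeta(0)-\zeta^*}<\delta$ exists for all $t\ge0$ and satisfies
$$\dist(\theta(t),\M)\le\epsilon\norm{\zeta(0)-\zeta^*}\qquad\text{for all }t\ge\tau.$$
\end{definition}

\begin{theorem}\label{thm:main}
Let $\rho>0$, and let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold. The system \eqref{eq:sys} is damped at $\zeta^*$ if and only if Assumption~\ref{A3} holds. In that case, the following also hold.
\begin{enumerate}
\item[(i)] The point $\zeta^*$ is Lyapunov stable, and every equilibrium near it is ideal. Every solution starting near $\zeta^*$ has finite length and converges to a point of $\mathcal E$.
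\item[(ii)] There is $\kappa>1/2$ such that these solutions satisfy
$$\dist(\theta(t),\M)+\sqrt{H(\zeta(t))}\le C(1+t)^{-\kappa}.$$
Under Assumption~\ref{A4}a, the decay is exponential.
\item[(iii)] For all sufficiently small $\eta>0$, statements (i) and (ii) hold for simultaneous and for alternating gradient descent, with $t=\eta j$ at step $j$.
\end{enumerate}
\end{theorem}

In an analytic problem $G$ is Lipschitz in $\theta$, so (ii) gives $W_1(p_{\theta(t)},p_d)=o(t^{-1/2})$. Since $k/(2k-2)\to1/2$, Lemma~\ref{lem:rate} shows that no larger exponent works for all problems. The example in Lemma~\ref{lem:needA4} satisfies every assumption except Assumption~\ref{A4}. The example in Lemma~\ref{lem:needA2}, with a constant $\mu$ and $\M=\{0\}$, satisfies everything except $T_{\theta^*}\M=N(R)$.

The proof has three steps. First, the Jacobian has null space $K$, and it is Hurwitz on $K^\perp$ under Assumption~\ref{A3}. Second, we solve the $K^\perp$ component of the equation $v=0$, which leaves a reduced vector field $r$ on $K$. The structure of the GAN forces the payoff $F$ to be negligible compared with $H$ on the solution set. Hence $\varphi=\frac\rho2H-F$ is non-negative there, and we show that $r=-\nabla\varphi+O(\varphi)$. By Fact~\ref{f:loj}, the error is much smaller than $\nabla\varphi$. Third, adding a quadratic form in the eliminated variables to $\varphi$ gives a Lyapunov function for the full system. Combining a Lyapunov--Schmidt reduction with Fact~\ref{f:loj} is an idea of Simon \cite{SIM} for gradient systems, and the final length estimate follows \cite{LOJ,AMA,AK}.

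\section{Results for Specific Penalty Measures}\label{sec:measures}
We now check Assumptions \ref{A3} and \ref{A4} for analytic networks. Apart from Assumption~\ref{A2}, the parameter $\psi^*$ may be any parameter of the zero discriminator.

We call the generator \emph{identifiable up to reparametrization} if there is a $C^2$ submersion $\pi$ near $\theta^*$ such that $p_\theta$ depends only on $\pi(\theta)$ and $\M$ is the fiber through $\theta^*$. This always holds when $R$ has full column rank.

\begin{theorem}\label{thm:an}
Consider an analytic problem that satisfies Assumption~\ref{A2}, and let $\rho>0$.
\begin{enumerate}
\item[(a)] Suppose that the generator is identifiable up to reparametrization and that $\mu$ has fixed support. The system is damped if and only if $\supp\mu^*$ is not contained in the critical set of any oscillation mode. In that case, (i)--(iii) hold.
\item[(b)] If $\mu$ has fixed support containing $\supp p_d$, the system is damped and (i)--(iii) hold.
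\item[(c)] There is a finite dimensional space $\mathcal V$ of analytic vector fields on $\X$, depending only on $D$, $\psi^*$ and $\X$, with the following property. If no non-zero member of $\mathcal V$ vanishes on $\supp\mu^*$, the system is damped and (i)--(iii) hold, even if the support moves with $\theta$.

This condition holds if $\supp\mu^*$ has positive Lebesgue measure. With $k=\dim\mathcal V$, for almost every $(x_1,\dots,x_k)\in\X^k$, it also holds whenever $\supp\mu^*$ contains $x_1,\dots,x_k$.
\end{enumerate}
\end{theorem}

Part (b) covers $\mu=p_d$, also for low dimensional data. The other measures tested in \cite{KPH}, namely $p_\theta$, $\mu_{GP}$, $\mu_{mid}$ and $\mu_{g,anc}$, have moving supports. Part (c) covers them if their limiting support has positive Lebesgue measure. It covers them in all cases once $k$ generic atoms of arbitrarily small mass are added, and it shows that these atoms alone would suffice. Under (a), we can go down to one atom.

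\begin{corollary}\label{cor:one}
Consider an analytic problem that satisfies Assumption~\ref{A2}, with $R\ne0$ and a generator that is identifiable up to reparametrization. Let $\nu$ be the largest multiplicity of a positive eigenvalue of $RR^T$.
\begin{enumerate}
\item[(a)] For almost every $(x_1,\dots,x_\nu)\in\X^\nu$, the measure $\mu=\sum_i\delta_{x_i}$ gives damping and (i)--(iii) for every $\rho>0$. A fixed support with fewer than $\nu/d$ points never gives damping.
\item[(b)] Give the generator coordinates individual learning rates, so that $\dot\theta=-\Lambda\nabla_\theta F$ with $\Lambda$ positive and diagonal. For almost every $\Lambda$ and almost every $x_0\in\X$, the one-point measure $\mu=\delta_{x_0}$ gives damping and (i)--(iii) for every $\rho>0$.
\end{enumerate}
\end{corollary}

The sufficient conditions are not special to the Wasserstein payoff.

\begin{corollary}\label{cor:f}
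Replace $F$ in \eqref{eq:sys} by $\E_{p_d}[\ell(D)]+\E_{p_\theta}[\ell(-D)]$, where $\ell$ is concave and analytic near $0$ and $\ell'(0)\ne0$. Every sufficient condition for damping and (i)--(iii) in Theorem~\ref{thm:an} and Corollary~\ref{cor:one} remains sufficient.
\end{corollary}

For analytic problems with $\mu=p_d$, this removes the condition on the discriminator manifold from the convergence theorem of \cite{MGN}, with the rate in (ii) in place of a linear rate.

\section{Conclusion}
In this study, we extended the local stability of the SGP $\mu$-WGAN to singular discriminators, and we found the exact condition on the support for damping under our structural assumptions. The result confirms the view of \cite{KPH} that the support of the penalty measure governs stability. However, the support need not meet the data. It must detect every oscillation mode, and a single point can do so.

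Several questions remain open. Our necessity statement concerns damping, so it does not exclude slow convergence caused by non-linear terms when Assumption~\ref{A3} fails. At singular discriminators, we do not treat thin moving supports that violate \eqref{eq:S1}. Non-smooth activations and non-realizable equilibria are also outside our analysis.

\section*{Appendix A : Proof of the Lemmas on Toy Examples}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Here $R=(1,0)^T$ and $\M=\{0\}$. The oscillation modes are the non-zero multiples of $x$, so Assumption~\ref{A3} holds. Assumption~\ref{A4}b is trivial. Theorem~\ref{thm:main}, whose proof does not use this lemma, gives stability and convergence.

The system is
$$\dot\psi_1=-\theta-\rho(\psi_1+\psi_2^k),\qquad\dot\theta=\psi_1+\psi_2^k\theta,\qquad\dot\psi_2=-k\psi_2^{k-1}\Big(\frac{\theta^2}2+\rho(\psi_1+\psi_2^k)\Big).$$
The graph $(\psi_1,\theta)=(0,-\rho\psi_2^k)$ satisfies the invariance equation up to $O(|\psi_2|^{2k}+|\psi_2|^{3k-2})=O(\psi_2^{2k})$. By Fact~\ref{f:cm}, there is an invariant curve on which
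$$\theta=-\rho\psi_2^k(1+o(1)),\qquad\dot\psi_2=-\rho k\psi_2^{2k-1}(1+o(1)).$$
If we start on this curve with a small $\psi_2>0$, then $\psi_2\to0$ and $\frac d{dt}\psi_2^{2-2k}\to\rho k(2k-2)$. The claimed asymptotics of $\theta$ follow.
\end{proof}

The other two lemmas use the following \emph{sector argument}. In a planar system with coordinates $(a,b)$, put $s=b/a$ and consider the sector $0<a\le\epsilon$, $|s-s_0|\le\frac14$. Suppose that $\dot a\ge ca^j$ in the sector, and that $\dot s$ has the strict sign of $s-s_0$ on its two sides. The backward solution from $a=\epsilon$, $s=s_0$ cannot leave the sector, and it tends to the origin. Hence the origin is not Lyapunov stable.

\begin{proof}[Proof of Lemma~\ref{lem:needA4}]
We have $H=(\psi_1+\frac54\psi_2^2)^2$, and the system is
\begin{align*}
\dot\psi_1&=-\theta_1-\rho(\psi_1+\tfrac54\psi_2^2),&
\dot\psi_2&=-\theta_1\theta_2(1-\theta_1)-\tfrac54\psi_2\theta_1^2-\tfrac52\rho\psi_2(\psi_1+\tfrac54\psi_2^2),\\
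\dot\theta_1&=\psi_1+\psi_2\theta_2(1-2\theta_1)+\tfrac54\psi_2^2\theta_1,&
\dot\theta_2&=\psi_2\theta_1(1-\theta_1).
\end{align*}
The linear part is Hurwitz in $(\psi_1,\theta_1)$ and zero in $(\psi_2,\theta_2)$. Put $Y=\rho\psi_2(\theta_2-\frac54\psi_2)$. The graph $(\psi_1,\theta_1)=(-\psi_2\theta_2,Y)$ satisfies the invariance equation up to terms of order four. On the invariant surface of Fact~\ref{f:cm}, up to terms of order five,
$$\dot\psi_2=Y(\tfrac52\psi_2-\theta_2),\qquad\dot\theta_2=Y\psi_2.$$
Let $s=\theta_2/\psi_2$. For $|s-2|\le\frac14$, we have $Y\ge\rho\psi_2^2/2$ and
$$\dot\psi_2=Y\psi_2\big(\tfrac52-s+O(\psi_2^2)\big),\qquad\dot s=Y\big((s-2)(s-\tfrac12)+O(\psi_2^2)\big).$$
The sector argument applies with $s_0=2$. Note that $Q=R=\operatorname{diag}(1,0)$ and $\M=\{\theta_1=0\}$, so Assumptions \ref{A1}--\ref{A3} hold.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:needA2}]
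The penalty is $\psi^6$ times an analytic function. Hence
$$\dot\psi=4\psi^3\theta-3\psi^2\theta^2+O(|\psi|^5),\qquad\dot\theta=2\psi^3\theta-\psi^4.$$
For $\psi>0$, $s=\theta/\psi$ and $|s-1|\le\frac14$, this becomes
$$\dot\psi=\psi^4\big(s(4-3s)+O(\psi)\big),\qquad\dot s=\psi^3\big((s-1)(3s^2-s+1)+O(\psi)\big).$$
The sector argument applies with $s_0=1$.
\end{proof}

\section*{Appendix B : Proof of the Lemma on the Earlier Assumptions}

\begin{proof}[Proof of Lemma~\ref{lem:contain}]
We write K1, K2, \dots\ for the assumptions of \cite{KPH}. Assumption~\ref{A1} is contained in K1, K3 and K6c. By K6b, either $Q$ is positive definite or $\supp p_d\subset\supp\mu^*$. In both cases $N(Q)\subset N(R^T)$. Thus Assumption~\ref{A3} holds and $K=N(Q)\times N(R)$.

K2 states that $\norm{\nabla_\psi F(\psi^*,\cdot)}^2$ and $H(\cdot,\theta^*)$ are locally constant along the null spaces of their Hessians, which are $2R^TR$ and $2Q$. K4 states that every nearby equilibrium satisfies the other assumptions.

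For small $w\in N(R)$, K2 and Assumption~\ref{A1} show that $(\psi^*,\theta^*+w)$ is an equilibrium. By K4, $p_{\theta^*+w}=p_d$. Hence Assumption~\ref{A2} holds, with $\M$ a small ball in $\theta^*+N(R)$.

Fix a small $u\in N(Q)$ and put $\psi=\psi^*+u$. By K2, $H(\psi,\theta^*)=0$. The support does not depend on $\psi$ by K6a, so $\nabla_xD(\cdot;\psi)=0$ on $\supp\mu^*$. If $u\neq0$, this set contains $\supp p_d$ by K6b. Therefore $(\psi,\theta^*)$ is an equilibrium.

The set of $\theta\in\M$ for which $(\psi,\theta)$ is an equilibrium is thus non-empty and closed in $\M$. At each of its points, K4 supplies K1, K3 and K6c, so $F(\psi,\cdot)$ and $H(\psi,\cdot)$ vanish in a neighborhood. Hence this set is also open, and the corresponding equilibria are ideal. Since $\M$ is connected, $\{\psi\}\times\M\subset\mathcal E$. So $\mathcal E$ contains a neighborhood of $\zeta^*$ in $\zeta^*+K$.
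\end{proof}

\section*{Appendix C : Proof of the Main Convergence Theorem}
Translate so that $\zeta^*=0$. All estimates are made in a sufficiently small neighborhood of $0$, and $o(1)$ denotes a scalar or vector that tends to zero with the base point. A prime denotes a Jacobian matrix. Besides Assumption~\ref{A4}, the equality $T_0\M=N(R)$ and the matrix form of Assumption~\ref{A3}, we use only
\begin{equation}\label{eq:struct}
F(0,\theta)=H(0,\theta)=0,\qquad H\ge0,\qquad F(\psi,\theta)=0\ \text{ for }\theta\in\M.
\end{equation}
If $L>0$ bounds the Hessian of $H$, then $0\le H(\zeta-\nabla H/L)\le H(\zeta)-\norm{\nabla H}^2/(2L)$. Together with Taylor's formula, this gives the standard estimates
\begin{equation}\label{eq:gl}
\norm{\nabla H}^2\le CH,\qquad H(\zeta+e)\le C\big(H(\zeta)+\norm e^2\big).
\end{equation}

\paragraph{Step 1: The Jacobian.}
By \eqref{eq:struct}, the matrices $\nabla^2_\psi F$ and $\nabla^2_\theta F$ vanish at $0$. Also $\nabla H(0,\theta)=0$, so $\nabla^2H(0)=\operatorname{diag}(2Q,0)$. Hence
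$$J=v'(0)=\begin{bmatrix}-\rho Q&-R\\R^T&0\end{bmatrix}.$$
Suppose that $J(a,b)=i\omega(a,b)$ with $\omega$ real and $(a,b)$ a non-zero complex vector. The real part of the Hermitian product with $(a,b)$ gives $\bar a^TQa=0$. Therefore
$$Qa=0,\qquad-Rb=i\omega a,\qquad R^Ta=i\omega b.$$
For $\omega=0$, this shows that $N(J)=K$. The same computation gives $N(J^T)=K$. Thus $K^\perp$ is the range of $J$, and $A=J|_{K^\perp}$ is an invertible map of $K^\perp$.

For $\omega\ne0$, we obtain $a\ne0$ and $RR^Ta=\omega^2a$. The real or the imaginary part of $a$ then violates Assumption~\ref{A3}. Since $J+J^T\preceq0$, we conclude that $A$ is Hurwitz under Assumption~\ref{A3}.

Conversely, suppose that Assumption~\ref{A3} fails. There are a unit vector $u$ and $\sigma>0$ with $RR^Tu=\sigma^2u$ and $Qu=0$. The vector $w=R^Tu/\sigma$ is a unit vector orthogonal to $T_0\M$, and $(-u\sin\sigma t,\ w\cos\sigma t)$ solves the linearized system. Given $\tau$, choose $t\ge\tau$ with $\sigma t\in2\pi\mathbb Z$. By differentiable dependence on the initial point, the solution starting at $(0,sw)$ satisfies $\theta(t)=sw+o(s)$ as $s\downarrow0$. So $\dist(\theta(t),\M)=s+o(s)$, and the system is not damped.

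From now on, Assumption~\ref{A3} is in force.

\paragraph{Step 2: The reduced system.}
Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $K$ and $K^\perp$. By the implicit function theorem, the small solutions of $\Pi^\perp v=0$ are exactly the points
$$Z(\xi)=\xi+W(\xi),\qquad\xi\in K,$$
where $W$ takes values in $K^\perp$, is of class $C^2$, and satisfies $W(0)=0$ and $W'(0)=0$. Under Assumption~\ref{A4}b, $W$ is analytic. Define
$$r(\xi)=(r_\psi,r_\theta)=v(Z(\xi))\in K,\qquad\varphi(\xi)=\Big(\frac\rho2H-F\Big)(Z(\xi)).$$

\begin{lemma}\label{lem:red}
Write $Z(\xi)=(\psi,\theta)$. There is $\gamma\in[1/2,1)$ such that, for small $\xi$,
\begin{gather}
c\big(\dist(\theta,\M)^2+H(\psi,\theta)\big)\le\varphi(\xi)\le CH(\psi,\theta),\label{eq:red1}\\
\varphi^\gamma\le C\norm{\nabla\varphi},\qquad\norm{r+\nabla\varphi}\le\tfrac12\norm{\nabla\varphi}.\label{eq:red2}
\end{gather}
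Under Assumption~\ref{A4}a, we can take $\gamma=1/2$.
\end{lemma}

\begin{proof}
Near $0$, $\M$ is the graph of a $C^1$ map $g:N(R)\to N(R)^\perp$ with $g(0)=0$ and $g'(0)=0$. Let $\beta$ be the projection of $\theta$ onto $N(R)$, and put
$$\bar\theta=\beta+g(\beta)\in\M,\qquad y=\theta-\bar\theta\in N(R)^\perp.$$
Functions without arguments are evaluated at $(\psi,\theta)$. Since $\nabla_\psi F(\psi,\bar\theta)=0$, we have $\nabla_\psi F=-Ry+o(1)\norm y$. Since $r\in K$, we have $R^Tr_\psi=0$, that is,
$$-R^TRy+o(1)\norm y=\frac\rho2R^T\nabla_\psi H.$$
The matrix $R^TR$ is positive definite on $N(R)^\perp$, so \eqref{eq:gl} gives
\begin{equation}\label{eq:y}
\dist(\theta,\M)\le\norm y\le C\sqrt H.
\end{equation}
Next, $\nabla_\theta F=-r_\theta$ lies in $N(R)$, so it is orthogonal to $y$. As $\nabla^2_\theta F(0)=0$, Taylor's formula gives
$$0=F(\psi,\bar\theta)=F-y^T\nabla_\theta F+o(1)\norm y^2=F+o(1)H.$$
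Thus $\varphi=(\rho/2+o(1))H$, and \eqref{eq:red1} follows.

Suppose that Assumption~\ref{A4}a holds, with the submanifold $\mathcal N\subset\mathcal E$. Since $v=0$ on $\mathcal N$, we have $T_0\mathcal N\subset K$, and the dimensions agree. So $\Pi$ maps $\mathcal N$ locally onto a neighborhood of $0$ in $K$. The uniqueness of $W$ gives $Z(\xi)\in\mathcal N$. Hence $r\equiv0$ and $\varphi\equiv0$, and \eqref{eq:red2} holds with $\gamma=1/2$.

Suppose now that Assumption~\ref{A4}b holds. We first bound $q=\nabla_\theta F=-r_\theta$. The vector $w=q+g'(\beta)q$ is tangent to $\M$ at $\bar\theta$, and it satisfies $\norm w\le2\norm q$ and $w^Tq=\norm q^2$. Since $F(\psi,\cdot)$ vanishes on $\M$, we have $w^T\nabla_\theta F(\psi,\bar\theta)=0$. Expanding at $\bar\theta$ and using \eqref{eq:S2}, we obtain
\begin{align*}
\norm q^2&=y^T\nabla^2_\theta F(\psi,\bar\theta)\,w+O(\norm y^2\norm w)\\
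&\le C\norm y\Big(\norm{\nabla_\theta F(\psi,\bar\theta)}+\sqrt{H(\psi,\bar\theta)}+\norm y\Big)\norm q\\
&\le C\norm y\big(\norm q+\sqrt H+\norm y\big)\norm q.
\end{align*}
The last line uses the Lipschitz continuity of $\nabla_\theta F$ and \eqref{eq:gl}. For small $y$, the term $C\norm y\norm q^2$ is absorbed by the left side. Then \eqref{eq:y} gives $\norm{r_\theta}\le CH$.

By the chain rule,
$$\nabla\varphi=Z'(\xi)^T\Big(-r_\psi,\ r_\theta+\frac\rho2\nabla_\theta H\Big).$$
The vector $(-r_\psi,r_\theta)$ lies in $K$, because $K$ is a product. The map $Z'(\xi)^T$ is the identity on $K$, because $W'$ takes values in $K^\perp$. Using \eqref{eq:S1} and \eqref{eq:red1}, we conclude that
$$\norm{r+\nabla\varphi}\le2\norm{r_\theta}+C\norm{\nabla_\theta H}\le CH\le C\varphi.$$
Fact~\ref{f:loj} gives $\varphi^\gamma\le C\norm{\nabla\varphi}$. Hence $\varphi\le C\varphi^{1-\gamma}\norm{\nabla\varphi}=o(1)\norm{\nabla\varphi}$, which proves \eqref{eq:red2}.
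\end{proof}

\paragraph{Step 3: A Lyapunov function.}
Let $P$ be the positive definite solution of $A^TP+PA=-I$ on $K^\perp$. For small $\zeta$, put
$$\xi=\Pi\zeta,\qquad e=\zeta-Z(\xi)\in K^\perp,\qquad V(\zeta)=\varphi(\xi)+e^TPe.$$

\begin{lemma}\label{lem:V}
The function $V$ is of class $C^2$, and near $0$
\begin{gather}
c\big(\dist(\theta,\M)^2+H(\zeta)\big)\le V(\zeta)\le C\norm{\Pi^\perp\zeta}^2+o(1)\norm\zeta^2,\label{eq:V1}\\
\nabla V^Tv\le-c\norm v^2,\qquad\norm{\nabla V}+V^\gamma\le C\norm v.\label{eq:V2}
\end{gather}
\end{lemma}

\begin{proof}
The lower bound in \eqref{eq:V1} follows from \eqref{eq:red1} and \eqref{eq:gl}. The Hessian of $H$ at $0$ vanishes on $K$, and $W(\xi)=o(1)\norm\xi$. So \eqref{eq:red1} gives $\varphi(\xi)=o(1)\norm\xi^2$, and the upper bound follows.

Put $\Delta=\norm{\nabla\varphi(\xi)}+\norm e$. The mean value theorem and $W'(0)=0$ give
$$v(\zeta)=r(\xi)+Ae+o(1)\norm e,\qquad\nabla V(\zeta)=\nabla\varphi(\xi)+2Pe+o(1)\norm e.$$
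In each formula, the first term lies in $K$ and the second in $K^\perp$. By \eqref{eq:red2}, we obtain $c\Delta\le\norm v\le C\Delta$ and $\norm{\nabla V}\le C\Delta$. We also obtain
$$\nabla V^Tv=\nabla\varphi^Tr+2e^TPAe+o(1)\Delta^2\le-\tfrac12\norm{\nabla\varphi}^2-\norm e^2+o(1)\Delta^2\le-c\Delta^2.$$
Finally, $V^\gamma\le\varphi^\gamma+C\norm e^{2\gamma}\le C\Delta$, since $2\gamma\ge1$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
If $V(\zeta)=0$, then $\zeta$ minimizes $V$, so $\nabla V=0$, and $v=0$ by \eqref{eq:V2}. Conversely, $v=0$ implies $V=0$ by \eqref{eq:V2}, and then $\zeta\in\mathcal E$ by \eqref{eq:V1}. Thus the nearby equilibria are exactly the zeros of $V$, and they are ideal.

\emph{Stability and rate.} Let $\epsilon$ be so small that Lemma~\ref{lem:V} holds on the ball $B_{2\epsilon}$. Along a non-constant solution in this ball, $V>0$, and \eqref{eq:V2} gives
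$$-\frac d{dt}V^{1-\gamma}\ge cV^{-\gamma}\norm v^2\ge c\norm v,\qquad\frac d{dt}V\le-cV^{2\gamma}.$$
So the length of the solution inside the ball is at most $CV(\zeta(0))^{1-\gamma}$. If $\norm{\zeta(0)}+CV(\zeta(0))^{1-\gamma}<\epsilon$, the solution never leaves $B_\epsilon$. This proves Lyapunov stability, finite length and convergence.

The second inequality gives $V\le Ce^{-ct}$ if $\gamma=1/2$, and $V\le C(1+t)^{-1/(2\gamma-1)}$ otherwise. Hence the limit is a zero of $V$, which proves (i). By \eqref{eq:V1}, (ii) holds, with $\kappa=1/(4\gamma-2)>1/2$ in the second case.

\emph{Damping.} For fixed $\tau$, we have $\zeta(\tau)=e^{\tau J}\zeta(0)+o(1)\norm{\zeta(0)}$ as $\zeta(0)\to0$, and $\Pi^\perp e^{\tau J}=e^{\tau A}\Pi^\perp$. Since $V$ is non-increasing, \eqref{eq:V1} gives, for all $t\ge\tau$,
$$\dist(\theta(t),\M)^2\le CV(\zeta(\tau))\le\big(C\norm{e^{\tau A}}^2+o(1)\big)\norm{\zeta(0)}^2.$$
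The constant $C$ does not depend on $\tau$. We choose first $\tau$ large and then $\delta$ small.

\emph{Discrete updates.} Both algorithms satisfy $\zeta^+=\zeta+\eta v(\zeta)+O(\eta^2\norm{v(\zeta)})$. Since $\norm v\le C\norm\zeta$, a step from $B_\epsilon$ lands in $B_{2\epsilon}$ for all $\eta$ below a threshold that does not depend on $\epsilon$. Write $V^+=V(\zeta^+)$. For small $\eta$, Taylor's formula and \eqref{eq:V2} give
$$V^+\le V-c\eta\norm v^2+C\eta^2\norm v^2\le V-\tfrac c2\eta\norm v^2.$$
If $V=0$, the iteration is stationary. Otherwise, the concavity of $s^{1-\gamma}$ gives
$$V^{1-\gamma}-(V^+)^{1-\gamma}\ge(1-\gamma)V^{-\gamma}(V-V^+)\ge c\norm{\zeta^+-\zeta}.$$
Summing over the steps gives the same length bound and the same trapping in $B_\epsilon$ as before.

Moreover, $V^+\le V-c\eta V^{2\gamma}$. For $\gamma=1/2$, this is geometric decay. For $\gamma>1/2$, the convexity of $s^{1-2\gamma}$ gives $(V^+)^{1-2\gamma}\ge V^{1-2\gamma}+c\eta$ as long as $V^+>0$. This yields the same rates with $t=\eta j$ and proves (iii).
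\end{proof}

\section*{Appendix D : Proof of the Results for Specific Penalty Measures}
We again take $\zeta^*=0$. The main task is to compare different norms of $\nabla_xD(\cdot;\psi)$ uniformly as $\psi$ approaches a singular zero. We use the ideal generated by the values of the family. This is the Bautin ideal method, which was used in \cite{FY} to prove Bernstein inequalities.

Let $S$ be a set and let $U$ be a neighborhood of $0\in\mathbb C^n$. Let $\Phi:S\times U\to\mathbb C^p$ be bounded and holomorphic in the second variable. Write $\Phi_\psi=\Phi(\cdot;\psi)$, and let $\norm\cdot_S$ be the supremum norm. A \emph{limit shape} is a uniform limit of $\Phi_{\psi_i}/\norm{\Phi_{\psi_i}}_S$ along a real sequence $\psi_i\to0$ with $\Phi_{\psi_i}\neq0$. It has norm one, and it inherits continuity or holomorphy in the first variable.

\begin{lemma}\label{lem:shape}
The limit shapes span a finite dimensional space. Let $|\cdot|_*$ be a continuous seminorm on a closed space of bounded functions that contains every $\Phi_\psi$. If $|\cdot|_*$ is positive on every limit shape, then $\norm{\Phi_\psi}_S\le C|\Phi_\psi|_*$ for all small real $\psi$.
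\end{lemma}

\begin{proof}
The ring of holomorphic germs at $0$ is Noetherian. Hence the ideal generated by all components of all $\Phi(x;\cdot)$, $x\in S$, is generated by finitely many of them, say $a_1,\dots,a_k$. Note that $|a_j(\psi)|\le\norm{\Phi_\psi}_S$.

By Fact~\ref{f:cartan}, $\Phi(x;\psi)=\sum_ja_j(\psi)E_j(x;\psi)$ on $S\times U'$, where the $E_j$ are uniformly bounded and holomorphic in $\psi$. Cauchy's estimate gives $\norm{E_j(\cdot;\psi)-E_j(\cdot;0)}_S\le C\norm\psi$ for small $\psi$. Therefore
$$\frac{\Phi_\psi}{\norm{\Phi_\psi}_S}=\sum_j\frac{a_j(\psi)}{\norm{\Phi_\psi}_S}E_j(\cdot;0)+O(\norm\psi)$$
uniformly on $S$, with coefficients of modulus at most one. So every normalized sequence has a uniformly convergent subsequence, and its limit lies in the span of the $E_j(\cdot;0)$. If the claimed inequality failed, such a subsequence would produce a limit shape of seminorm zero.
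\end{proof}

\begin{lemma}\label{lem:points}
Let $\mathcal W$ be a space of analytic vector fields on $\X$ with $\dim\mathcal W\le k$. For almost every $(x_1,\dots,x_k)\in\X^k$, no non-zero member of $\mathcal W$ vanishes at all the $x_i$.
\end{lemma}

\begin{proof}
The exceptional tuples form a closed set. If $\mathcal W\ne0$, choose a non-zero member. Its zero set is Lebesgue null. For $x_1$ outside that set, the members vanishing at $x_1$ form a space of dimension at most $k-1$. The claim follows by induction and Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:an}]
By compactness, the integrands in $F$ and $H$ extend holomorphically and boundedly to a common complex neighborhood of $\zeta=0$. So $F$ and $H$ are analytic. Assumption~\ref{A1} holds by definition. Put
$$h(\psi)=\int\norm{\nabla_xD(x;\psi)}^2d\mu^*.$$
The weight $a$ is bounded above and below, so $ch(\psi)\le H(\psi,0)\le Ch(\psi)$. If the support is fixed, the same bounds hold for $H(\psi,\theta)$, and \eqref{eq:S1} follows from $\norm{\nabla_\theta a}\le Ca$. In each case below, we verify the remaining hypotheses of Theorem~\ref{thm:main}.

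(a) Write $F(\psi,\theta)=\hat F(\psi,\pi(\theta))$. For $\theta\in\M$ and $w\in T_\theta\M=N(\pi'(\theta))$, the chain rule gives
$$\nabla^2_\theta F\,w=\sum_i\frac{\partial\hat F}{\partial\pi_i}\,\nabla^2\pi_i\,w.$$
Since $\pi$ is a submersion, $\lVert\nabla_\pi\hat F\rVert\le C\norm{\nabla_\theta F}$. This proves \eqref{eq:S2}.

(b) Assumption~\ref{A3} holds by \eqref{eq:QR}. Apply Lemma~\ref{lem:shape} to $\nabla_xD$ on $S=\supp\mu^*$, with the $L^2(\mu^*)$ norm. This norm is positive on non-zero continuous functions on $S$, so
\begin{equation}\label{eq:sup}
\sup_{x\in\supp p_d}\norm{\nabla_xD(x;\psi)}\le C\sqrt{h(\psi)}.
\end{equation}

The map $\theta\mapsto R^T\nabla_\psi F(0,\theta)$ into $N(R)^\perp$ has derivative $-R^TR$ at $0$, so it is an analytic submersion there. Its zero set is an analytic manifold of dimension $\dim N(R)$ that contains $\M$. The two therefore agree near $0$, and $\M$ has an analytic parametrization $\theta(\beta)$.

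The function $\Phi(\beta;\psi)=\nabla_\theta F(\psi,\theta(\beta))$ is bounded and holomorphic for $\beta$ in a small complex ball $B$ around $0$ and for small $\psi$. For real $\beta\in B$, we have $G(z;\theta(\beta))\in\supp p_d$ almost surely. Hence \eqref{eq:sup} gives
$$\norm{\Phi(\beta;\psi)}=\norm{\E\big[\nabla_\theta^TG\,\nabla_xD(G;\psi)\big]}\le C\sqrt{h(\psi)}.$$
Apply Lemma~\ref{lem:shape} again, with $S=B$ and the supremum over real $\beta$ as the seminorm. A non-zero holomorphic function cannot vanish at all real points of $B$, so $\norm{\Phi_\psi}_B\le C\sqrt{h(\psi)}$. For small real $\beta$, Cauchy's estimate now gives
$$\norm{\nabla^2_\theta F(\psi,\theta(\beta))\,\theta'(\beta)}\le C\sqrt{h(\psi)}\le C\sqrt H.$$
This proves \eqref{eq:S2}.

(c) Choose a bounded convex open set $\Omega\subset\mathbb C^d$ containing $\overline\X$ such that $\nabla_xD$ is bounded and holomorphic on $\Omega\times U$. Let $\mathcal V$ be the real span of the limit shapes of $\nabla_xD$ on $S=\Omega$. It is finite dimensional, and its members are determined by their restrictions to $\X$. Under the hypothesis, the $L^2(\mu^*)$ norm is positive on every limit shape. Lemma~\ref{lem:shape} and Cauchy's estimate give
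\begin{equation}\label{eq:C2}
\sup_{x\in\X}\Big(\norm{\nabla_xD(x;\psi)}+\norm{\nabla^2_xD(x;\psi)}\Big)\le C\sqrt{h(\psi)}.
\end{equation}
Each term of $\nabla^2_\theta F$ contains one of these two derivatives, so $\norm{\nabla^2_\theta F}\le C\sqrt h$. Similarly,
$$\norm{\nabla_\theta H}=\norm{\int\Big(2a\,\nabla_\theta^TT\,\nabla^2_xD\,\nabla_xD+\norm{\nabla_xD}^2\nabla_\theta a\Big)d\lambda}\le Ch.$$
Hence $H(\psi,\theta)\ge H(\psi,0)-C\norm\theta h\ge ch$ for small $\theta$. Both \eqref{eq:S1} and \eqref{eq:S2} follow.

Next, put $\psi=su$ in \eqref{eq:C2}, divide by $s$, and let $s\downarrow0$. We obtain $\sup_\X\norm{\nabla f_u}^2\le Cu^TQu$. By \eqref{eq:QR}, $N(Q)\subset N(R^T)$, so Assumption~\ref{A3} holds.

The last two assertions follow from the fact that the zero set of a non-zero analytic field is null, and from Lemma~\ref{lem:points}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
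(a) Let $\mathcal U$ be an eigenspace of $RR^T$ with a positive eigenvalue. By \eqref{eq:QR}, the map $u\mapsto\nabla f_u$ is injective on $\mathcal U$. Apply Lemma~\ref{lem:points} to its image, for each of the finitely many $\mathcal U$. This gives Assumption~\ref{A3} for almost every $\nu$-tuple.

If $\dim\mathcal U=\nu$ and the support consists of $j<\nu/d$ points, then the map $u\mapsto(\nabla f_u(x_i))_{i\le j}\in\R^{jd}$ has a non-zero null space in $\mathcal U$. So Assumption~\ref{A3} fails. Theorem~\ref{thm:an}(a) now gives both claims.

(b) The substitution $\theta=\Lambda^{1/2}\tilde\theta$ restores the form \eqref{eq:sys} and preserves the hypotheses. It replaces $RR^T$ by $R\Lambda R^T=\sum_i\Lambda_{ii}R_iR_i^T$, where $R_i$ are the columns of $R$. Restrict this matrix to the range of $R$. The discriminant of its characteristic polynomial is a polynomial in $\Lambda$, and we claim that it is not identically zero.

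Choose a basis of the range among the columns $R_i$. Starting from $\Lambda=0$, switch on their weights one at a time, each sufficiently small. Every step raises the rank by one. It therefore creates one small positive eigenvalue, while the previous ones remain distinct and larger. At the end all eigenvalues on the range are distinct, which proves the claim.

Thus $\nu=1$ for almost every positive $\Lambda$, and part (a) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:f}]
Put $\tilde D=\ell(0)-\ell(-D)$ and
$$\tilde F=\E_{p_d}[\tilde D]-\E_{p_\theta}[\tilde D],\qquad\tilde H=H+\frac2\rho\,\E_{p_d}\big[2\ell(0)-\ell(D)-\ell(-D)\big].$$
The new system is \eqref{eq:sys} for the analytic pair $(\tilde F,\tilde H)$. By concavity, $\tilde H\ge H$, and the pair satisfies \eqref{eq:struct}. Its matrices satisfy $\tilde R=\ell'(0)R$ and $\tilde Q\succeq Q$. So $T_0\M=N(\tilde R)$, and the matrix form of Assumption~\ref{A3} is preserved.

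Since $\nabla_\theta\tilde H=\nabla_\theta H$, inequality \eqref{eq:S1} is preserved as well. Since $\nabla_x\tilde D=\ell'(-D)\nabla_xD$, the bounds \eqref{eq:sup} and \eqref{eq:C2} pass from $D$ to $\tilde D$ with the same $h$. The three proofs of \eqref{eq:S2} above therefore apply to $\tilde F$. These are all the properties used in Appendix~C.
\end{proof}

\end{document}
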